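\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm}
\usepackage{algorithm,algorithmic}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{The Optimal Committing Time of Multi-agent Bandits
with Sharable Arm Capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In the bandit model of Xie et al., $K$ identical players must commit to an
optimal pulling profile over $M$ sharable arms. An overloaded arm serves a
publicly known number of its players, and so cuts them into two groups of
known sizes. We determine how much this helps. We define a cutting index
$\Gamma$ of an instance and prove that, for every instance with
deterministic capacities, the optimal expected committing time is
$\Theta(\Gamma)$. For unit capacities and $K=M$ it is
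$\Theta(\log\log M/\log\log\log M)$, and no deterministic instance is harder.
Arms that the optimal profile never uses can reduce it to
$\Theta(\sqrt{\log\log M})$, and no request distributions can reduce it
further. For stochastic capacities, under two boundedness conditions, the
time is $\Theta(\Gamma)$ for saturated profiles, and it is determined up to a
factor $O(\log(1+\Gamma))$ for all profiles. The lower bounds hold for
arbitrary adaptive protocols.
\end{abstract}

\section{Introduction}
Xie \textit{et al.} \cite{Xie} introduced a multi-player bandit model in which
a random number of requests arrives at each arm and each player can serve one
request. After every round, the numbers of players and requests at all arms
are announced. Even when everybody knows the optimal profile $\bm n^*$, the
players still have to decide who goes where. The committing rule of
\cite{Xie} does this in an expected number of rounds at most
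\[
T_{\rm commit}=\sum\nolimits_m 1/\Pp[\mathrm{Bin}(K,n^*_m/K)=n^*_m].
\]
This bound is independent of the horizon, but it is always at least $M$.

That rule looks only at the numbers of players. A player also knows whether
it was served. This signal can separate two players with certainty, which
private coins can never do.

\begin{example}
Four players must occupy four arms of capacity one. A fifth arm has capacity
two and negligible reward. In round 1 everybody pulls the fifth arm, which
produces a served pair and an idle pair. In round 2 the served pair pulls
arm~1 and the idle pair pulls arm~2. Now the four players have four different
service histories, and in round 3 they play the optimal profile. Without the
fifth arm, the players could be separated with certainty only one at a time.
\end{example}

\noindent
So capacities have a second role besides earning reward.
\textit{How fast can players commit when they use all the feedback of the
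platform? How does the answer depend on the capacities, including those of
worthless arms?} Our results are as follows.
\begin{itemize}
\item We define an explicit cutting index $\Gamma$. For every deterministic
instance we give a protocol that commits in $O(\Gamma)$ expected rounds, and
we prove that every protocol needs $\Omega(\Gamma)$. The constants are
absolute, and no balance assumption is made.
\item Let $L=\log\log M$. Every deterministic instance can be solved in
$O(L/\log L)$ rounds, whatever $K$ is. This is tight for $K=M$ and unit
capacities. The capacities of unused arms can place the optimal time at any
order between $\sqrt L$ and $L/\log L$.
\item The bounds extend to stochastic capacities. In particular, when
$K\ge M/2$ and the profile has bounded entries, every protocol needs
$\Omega(\sqrt L)$ rounds under all request distributions. So no committing
time that is constant in $M$ is possible there.
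\end{itemize}

\section{Related Work}
\noindent{\bf Committing in multi-player bandits.}
The rule of \cite{Xie} is a relative of musical chairs \cite{Rosenski}.
Deterministic sharable capacities were studied by Wang \textit{et al.}
\cite{Wang}, with other feedback. Zhang \textit{et al.} \cite{Zhang} study
anonymous symmetry breaking over general channels, including prescribed
population vectors. They fix the number of users and bound the error exponent
as the number of rounds grows.

\noindent{\bf Dispersion and load balancing.}
Alpern and Reyniers \cite{Alpern} and Grenager \textit{et al.}
\cite{Grenager} study identical agents who must spread out evenly. For equal
targets and public loads, Even-Dar and Mansour \cite{EvenDar} obtain
$O(\log\log K+\log M)$ rounds. The case $K=M$ with one request per arm is the
setting of the Kolkata Paise Restaurant problem \cite{KPR}, for which Dhar
\textit{et al.} \cite{Dhar} describe a strategy taking order $\log M$ rounds.
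Parallel balls-into-bins algorithms \cite{Adler,LW,LPY} let the bins choose
their replies and allow excess load, and their lower bounds do not allow the
loads to be broadcast. Our first phase deliberately overfills arms, an idea
also used in \cite{LPY}.

\noindent{\bf Hashing and communication.}
Splitting each colliding set into its own table is a standard device in
perfect hashing \cite{FKS}. The closest earlier analysis is the tree model of
Gil \textit{et al.} \cite{Gil}. The order $\log\log n$ appears there, and so
does $\log\log n/\log\log\log n$ in a variant where keys may stay at internal
nodes. Our protocol for unit capacities is a close relative of that variant.
Lower bounds in the tree model assume that different buckets use different
tables. Our lower bound uses the rectangle property of communication
protocols, as in work on sparse set disjointness \cite{Saglam}, and the
pinning argument of \cite{Montanari,RT}.

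\noindent{\bf Summary of difference.}
We determine the committing time instance by instance. Our lower bound
assumes no tree structure: players with different histories may share arms,
repeat old actions, or use the public counts as a code.

\section{Platform Model and Problem Formulation}
\subsection{The platform model}
There are $K$ players and $M\ge2$ arms. In round $t$ each player pulls one
arm, and $n_{t,m}$ is the number who pull arm $m$. The arm receives $D_{t,m}$
requests. These numbers are independent across arms and rounds, and $D_{t,m}$
is distributed as a variable $D_m$ with values in $\{1,\dots,d_{\max}\}$.
Independently at each arm, a uniformly random set of
$\min\{n_{t,m},D_{t,m}\}$ of its players is \emph{served}, and the others are
\emph{idle}. Served players draw independent rewards from the reward
distribution of the arm. Each player sees its own signal (served or idle) and
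reward, together with all $n_{t,m}$ and $D_{t,m}$.

\subsection{The committing problem}
As in the offline setting of \cite{Xie}, the players know the model and a
target $\bm n^*$ with $\sum_m n^*_m=K$. All players run the same protocol,
with private and possibly shared randomness. They cannot use their indices,
since otherwise one round would suffice. Let $\tau$ be the first round with
$\bm n_t=\bm n^*$. This round is publicly recognized, and afterwards everybody
repeats its arm. We study
\[
T^*=\inf\nolimits_{\text{protocols}}\E[\tau].
\]
An instance is \emph{deterministic} if each $D_m$ is a constant $d_m$ and
$n^*_m\in\{0,d_m\}$ for all but at most one arm. For constant capacities, the
greedy optimal profile of \cite{Xie} has this form when ties go to the
smallest index. More generally, a target is \emph{saturated} if all but at
most one of the arms with $n^*_m>0$ satisfy $\Pp[D_m\le n^*_m]=1$.

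\subsection{The cutting index}
Logarithms are binary unless a base is shown. Put
\[
A=\min\{K,M\},\qquad \kappa=\lceil 2M/A\rceil,\qquad
N(g)=\sum\nolimits_m\lfloor n^*_m/g\rfloor .
\]
Thus $2\le\kappa\le 3M/A$, and $N(g)$ is the number of groups of size $g$
that the target can hold. For $h\in\{1,\dots,A\}$, let $c_h(g)$ be the largest
integer $c\ge1$ such that at least $h$ arms satisfy $\Pp[c\le D_m\le g]=1$.
Let $c_h(g)=0$ if there is no such $c$. Define
\[
G_h(0)=\max\{g:N(g)\ge h\},\qquad G_h(s+1)=G_h(s)+c_h(G_h(s)).
\]
Informally, when about $h$ groups must be handled at once, $s$ rounds of
service can cut groups of size $G_h(s)$ into pieces that fit. With
$x(h)=\log_\kappa(A/h)$, the \emph{cutting index} is
\[
\Gamma=\min\bigl\{t\ge1:\ (1+G_h(t))^t\ge x(h)\text{ for all }
h\in\{1,\dots,A\}\bigr\}.
\]

\section{The Committing Algorithm}
A \emph{group} is a set of players whose size is public and whose members
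know that they belong to it. A group is \emph{split} by letting its members
choose parts independently. One round measures any $M-1$ parts: each of them
pulls its own arm, and everybody else pulls the remaining arm.

The algorithm assigns groups to \emph{bins}. A bin is an arm with positive
target, except that the first phase may merge two arms into one bin. The
\emph{room} of a bin is its target minus the number of players assigned to
it. The unassigned players form the \emph{pool}, whose size is the total
room. Let $N'(g)$ be the sum of $\lfloor\text{room}/g\rfloor$ over the bins.

\subsection{Reduction phase}
When $K>M$, we first overfill most large arms and assign to each one the
players it serves.

\begin{lemma}\label{lem:reduce}
For a deterministic instance with $K>M$, $O(1)$ expected rounds suffice to
reach a pool of size $O(M)$ such that
\begin{equation}\label{eq:room}
N'(g)\ge\min\{N(g),M/(2g)\}\qquad(1\le g\le M).
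\end{equation}
Once all bins are filled, one further round separates the merged bin, if any.
\end{lemma}

\subsection{Splitting phase}
We next split groups at random. Larger groups are rarer, so they can be given
many more parts.

\begin{lemma}\label{lem:split}
Let the pool have size at most $C_0A$, where $C_0$ is a positive integer, and
let $u\ge1$ be an integer. In $O(u+C_0^2)$ expected rounds the pool can be
split so that, for every $g\ge2$, at most $A\kappa^{1-g^u}$ players lie in
groups of size at least $g$.
\end{lemma}

\subsection{Cutting phase}
The remaining groups are sent alone to suitable arms, which cut them into a
served piece and an idle piece.

\begin{lemma}\label{lem:cut}
Suppose that \eqref{eq:room} holds and that the pool has been split as in
Lemma~\ref{lem:split} with $u=2\Gamma+2$. Then, after $\Gamma$ more rounds,
all bins can be filled exactly.
\end{lemma}

\subsection{Combining the phases}
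\begin{algorithm}[h]
\caption{\texttt{SplitAndCut}$(\bm n^*)$}\label{alg}
\begin{algorithmic}[1]
\STATE If the instance is deterministic and $K>M$, reduce the pool
(Lemma~\ref{lem:reduce})
\STATE Split the pool with $u=2\Gamma+2$ (Lemma~\ref{lem:split})
\STATE Cut the groups and fill the bins (Lemma~\ref{lem:cut})
\STATE Separate the merged bin, if any, and pull the assigned arms
\end{algorithmic}
\end{algorithm}

If the first step is skipped, then $N'=N$ and we may take
$C_0=\lceil K/M\rceil$. The three lemmas therefore give the following.

\begin{theorem}\label{thm:upper}
Algorithm~\ref{alg} commits in $O(\Gamma)$ expected rounds on every
deterministic instance. For arbitrary request distributions and targets, it
commits in $O(\Gamma+(K/M)^2)$ expected rounds.
\end{theorem}

\section{Lower Bound and Optimality}
\begin{theorem}\label{thm:lower}
Let $t\ge1$, $h\in\{1,\dots,A\}$ and $p\in(0,1]$. Let
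$1\le g_0\le\dots\le g_t$ be integers with $N(g_0+1)<h$. Suppose that, for
every $0\le s<t$, fewer than $h$ arms satisfy
\begin{equation}\label{eq:rare}
\Pp[g_{s+1}-g_s<D_m\le g_s]>1-p .
\end{equation}
Put $Q=(g_t+1)(t+1)$. If $x(h)\ge Q^{t+7}\log(2/p)$, then every protocol has
$\Pp[\tau\le t]\le1/2$.
\end{theorem}

The proof divides players into $g_t+1$ teams and follows the overlap of the
teams' posterior laws. The announced counts cannot destroy this overlap
quickly. Service can, unless we give up some teams, and \eqref{eq:rare} says
how many must be given up in each round. At the end $g_0+1$ teams still
overlap, and the target has too little room for them.

Let $p_*$ be the least probability with which any $D_m$ takes its smallest or
its largest possible value. Deterministic instances have $p_*=1$.

\begin{theorem}\label{thm:main}
\emph{(a)} Every deterministic instance has $T^*=\Theta(\Gamma)$, with
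absolute constants.

\noindent\emph{(b)} For stochastic capacities, $T^*=\Theta(\Gamma)$ if the
target is saturated. For every target, $T^*=O(\Gamma)$ and
$T^*=\Omega(\Gamma/\log(1+\Gamma))$. In this part the constants depend only on
upper bounds for $K/M$ and $1/p_*$.
\end{theorem}

In particular, no protocol tailored to a deterministic instance beats
Algorithm~\ref{alg} by more than a constant factor.

\section{Case Studies}
Let $L=\max\{2,\log\log M\}$.

\smallskip\noindent{\bf Impact of the capacities of used arms.}
\begin{corollary}\label{cor:equal}
Every deterministic instance has $T^*=O(L/\log L)$. If $K=Md$ and
$D_m=n^*_m=d$ for all $m$, then
\[
T^*=\Theta\Bigl(1+\frac{L}{\log(d+L)}\Bigr).
\]
If instead the $D_m$ are random with $D_m\le d=n^*_m$, and $d$ and $1/p_*$ are
bounded, then $T^*=\Theta(L/\log L)$.
\end{corollary}
For these equal targets, $T_{\rm commit}=\Theta(M\sqrt d)$. The case $d=1$
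gives the optimal order of the coordination time for the Kolkata Paise
Restaurant problem with public attendance.

\smallskip\noindent{\bf Impact of the capacities of unused arms.}
For even $M$ and an integer $r\ge2$, the \emph{$r$-ladder} has $K=M/2$. Half
of its arms have capacity and target one. The others have target zero, and
are divided as evenly as possible among the capacities
$r,r^2,\dots,r^{\lceil L\rceil}$.

\begin{corollary}\label{cor:ladder}
If $r\log r\le L$, the $r$-ladder has $T^*=\Theta(\sqrt{Lr/\log r})$.
Moreover, if $K\ge M/2$ and the entries of $\bm n^*$ are bounded, then
$T^*=\Omega(\sqrt L)$, uniformly over all request distributions.
\end{corollary}
All these ladders have the same target, yet their committing times range from
order $\sqrt L$ to order $L/\log L$. Capacities $2,4,8,\dots$ are the best
possible choice for the unused arms, up to a constant factor in the time.

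\section{Conclusion}
We determined the optimal committing time of every deterministic instance up
to an absolute constant, and of saturated stochastic instances when $K/M$ and
$1/p_*$ are bounded. Two questions remain open. For unsaturated stochastic
targets our bounds can differ by a factor of order $\log\Gamma$. For
stochastic capacities with unbounded $K/M$ or $1/p_*$, we have no general
matching bounds.

\appendix
\section{Technical Proofs}

\subsection{Proof of Lemma \ref{lem:reduce}}
\noindent{\bf The sink.}
Call an arm \emph{full} if $n^*_m=d_m$. Let $m_0$ have the largest target. If
some other arm $m_1$ has positive target and is not full, merge $m_0$ and
$m_1$ into one bin. In that case $m_0$ is full. To separate the bin at the
end, its players alone pull $m_0$, and the idle ones are assigned to $m_1$.
Merging does not decrease any $N(g)$. Call the bin containing $m_0$ the
\emph{sink}, and let $\Lambda$ be its target. Every other bin is a full arm
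with $d_m\le\Lambda$.

\emph{Keep} the largest bins, starting with the sink, until their total target
is at least $M$. For each $g$, either all bins with target at least $g$ are
kept, or all kept bins have target at least $g$. So the kept bins alone
satisfy \eqref{eq:room}. If $\Lambda<M$ their total target is below $2M$.
Otherwise only the sink is kept.

\smallskip\noindent{\bf Filling the other bins.}
Let class $j\ge0$ consist of the unfilled bins that are not kept and have
$2^j\le d_m<2^{j+1}$. Let $a_j$ be their number and $z_j=4a_j2^{-j/3}$. In one
round, $\min\{a_j,\lfloor z_j\rfloor\}$ bins of class $j$ \emph{rest}. For
every other bin $m$ of the class, a random part of the pool with expected size
$d_m+d_m^{2/3}$ pulls arm $m$. Everybody else pulls $m_0$. If the part has at
least $d_m$ players, its served members are assigned to the bin and fill it.

The pool is large enough for these parts. Indeed, the total excess
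$\sum d_m^{2/3}$ in class $j$ is at most $2a_j2^{2j/3}=z_j2^{j-1}$. If
$z_j\ge1$, the room of the resting bins of the class covers this excess, or
the whole class rests. The classes with $z_j<1$ have total excess at most
$\sum_{j:2^j\le\Lambda}2^{j-1}<\Lambda$, which the room of the sink covers.

By Chebyshev's inequality, an attempt on bin $m$ fails with probability at
most $2d_m^{-1/3}$. So the round multiplies $a_j$ by at most $6\cdot2^{-j/3}$
in conditional expectation. After three rounds, the total room $R$ outside the
kept bins satisfies
\[
\E R\le\sum\nolimits_j216\cdot2^{-j}a_j2^{j+1}\le432M ,
\]
where $a_j$ denotes the initial value. We cancel and repeat these rounds until
$R\le864M$. This takes at most two trials in expectation, and finishes the
proof if $\Lambda<M$.

If $\Lambda\ge M$, each player in the pool then stays in it with probability
$(R+M)/(R+\Lambda)$, and the others are assigned to the sink. A binomial
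variable with integer mean has that mean as a median. With Markov's
inequality, the number staying is in $[R+M,4(R+M)]$ with probability at least
$1/4$. We cancel and repeat until this happens. The pool now has size $O(M)$
and the sink has room at least $M$, which gives \eqref{eq:room}. \qed

\subsection{Proof of Lemma \ref{lem:split}}
Split the pool uniformly into $b=384C_0^2M$ parts. Then, in step
$s=0,\dots,u-1$, split every group of size $g\ge2$ uniformly into
$b_s(g)=8\kappa^{g^s}$ parts. Measure all parts after each split. Let $Y_s(g)$
be the number of groups of size $g$ after $s$ steps. We claim that
\begin{equation}\label{eq:Y}
\E Y_s(g)\le M4^{-g}/b_s(g)\qquad(g\ge2).
\end{equation}
For a pool of size $P$ we have $P/b\le1/4$, so
\[
\E Y_0(g)\le b(P/b)^g\le 16(P^2/b)4^{-g}\le A4^{-g}/24\le M4^{-g}/(8\kappa).
\]
If \eqref{eq:Y} holds for $s$, then
\begin{align*}
\E Y_{s+1}(g)&\le\sum_{k\ge g}\E Y_s(k)\binom kg b_s(k)^{1-g}
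\le M\,b_s(g)^{-g}\sum_{k\ge g}2^{-k}\\
&=M2^{1-4g}\kappa^{-g^{s+1}}\le M4^{-g}/b_{s+1}(g).
\end{align*}
This proves the claim. Each step therefore creates at most $M/12$ parts in
expectation and takes $O(1)$ expected rounds. Moreover,
\[
\E\sum\nolimits_{g\ge2}gY_u(g)\kappa^{g^u}\le
\frac M8\sum\nolimits_{g\ge2}g4^{-g}\le\frac M2 .
\]
With probability at least $1/2$ the sum is at most $M\le A\kappa$, which
implies the conclusion for all $g$. The sum is public, and we restart if it is
too large. \qed

\subsection{Proof of Lemma \ref{lem:cut}}
Put $t=\Gamma$. Let $S_g$ be the number of players in groups of size at least
$g$. Consider a size $g\ge2$ that occurs. Since
$g^{2t+2}\ge g^2(g+1)^t$ and $\kappa\ge2$, we have
\[
g\le S_g\le A\kappa^{-(g+1)^t}/(4g).
\]
Hence $h_g=\lfloor A\kappa^{-(g+1)^t}\rfloor$ is positive and
\begin{equation}\label{eq:S}
S_g\le h_g/(2g)\le M/(2g).
\end{equation}
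Also $x(h_g)\ge(g+1)^t$, so the definition of $\Gamma$ gives
$G_{h_g}(t)\ge g$.

Say that a piece has \emph{origin} $g$ if it descends from a group of size
$g$. We maintain that, after $s$ rounds, pieces of origin $g$ have size at
most $G_{h_g}(t-s)$. In round $s$ put $G=G_{h_g}(t-s)$ and $c=c_{h_g}(G)$.
Every piece of origin $g$ has size at most $G+c$. If some piece is larger than
$G$, then $c\ge1$, and at least $h_g$ arms surely have $c\le D_m\le G$. Send
the piece alone to such an arm. Its served and idle parts both have size at
most $G$, and their sizes are public. We allocate arms to pieces in decreasing
order of origin. By \eqref{eq:S}, a suitable free arm always exists, and an
arm is left over for all other players.

After $t$ rounds, pieces of origin $g$ have size at most
$g'=\min\{g,G_{h_g}(0)\}$, and $N(g')\ge h_g$. By \eqref{eq:room} and
\eqref{eq:S}, $N'(g')\ge S_g$. Assign the pieces to bins in decreasing order
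of origin. Before a piece of origin $g$ is assigned, fewer than $S_g$ players
have been placed, and each has lowered $N'(g')$ by at most one. So some bin
still has room at least $g'$. Finally, the groups of size one fill the
remaining room. \qed

\subsection{Teams and two technical lemmas}
Assume the hypotheses of Theorem~\ref{thm:lower}, and write $q=g_t+1$ and
$x=x(h)$. Then $Q=q(t+1)\ge4$, $\log A\ge x\ge Q^8$, and $h/A=\kappa^{-x}$.

Condition on the shared randomness. Give each player a \emph{seed} containing
its private coins and its potential rewards. Seeds are i.i.d.\ with some law
$\nu$. A player's arm is a function of its seed, its earlier signals and the
public history. Only finitely many decisions matter in $t$ rounds, so we may
assume that the seed space is finite and that $\nu$ is positive on it. The
\emph{record} of a player is its sequence of (arm, signal) pairs.

For the analysis only, form $q$ disjoint teams of $n=\lfloor A/q\rfloor$
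players. For each team $i$, choose $J_i$ uniformly from
$\{0,\dots,\lfloor n/2\rfloor\}$, independently of everything else. The first
$J_i$ members of team $i$, and all players outside the teams, are
\emph{revealed}. The others are \emph{hidden}. Each team has at least
$A/(4q)$ hidden members.

Let $\mathcal F_s$ be generated by the $J_i$ and the following data for rounds
$1,\dots,s$: the public history, the records of revealed players, and each
team's histogram of (arm, signal) pairs in each round. Let $\hat{\mathcal F}_s$
be $\mathcal F_{s-1}$ together with the revealed players' arms and each team's
histogram of arms in round $s$.

The probability of a consistent collection of seeds, records and requests is
$\prod_k\nu(\omega_k)$ times a factor that depends only on the public history.
Given $\mathcal F_s$, consistency is a separate condition on each revealed
player and on the hidden part of each team. Consequently:
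\begin{itemize}
\item Given $\mathcal F_s$, the hidden parts of the teams and the revealed
players are independent, and the hidden members of a team are exchangeable.
The same holds given $\hat{\mathcal F}_s$.
\item Given also all records, the seeds are independent. The law of each seed
depends only on its player's record and the public history.
\end{itemize}

The \emph{majority signal} of an arm in a round is the more frequent signal
among its players, with ties resolved as served. It is public. A player
\emph{conforms} through round $s$ if it received the majority signal of its
arm in each of the first $s$ rounds. Its next arm is then a function of its
seed and the public history. For a hidden member of team $i$, define
\begin{align*}
f_i^s(\omega)&=\Pp[\text{seed }\omega,\text{ conforms through }s
\mid\mathcal F_s]/\nu(\omega),\\
\hat f_i^s(\omega)&=\Pp[\text{seed }\omega,\text{ conforms through }s-1
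\mid\hat{\mathcal F}_s]/\nu(\omega).
\end{align*}
Thus $f_i^0=1$. Given $\mathcal F_{s-1}$, the function $\hat f_i^s$ depends
only on the new histogram of team $i$. So these functions are conditionally
independent, with means $f_i^{s-1}$.

\begin{lemma}\label{lem:tail}
For $1\le s\le t$ and $B\ge1$,
\[
\E\int\hat f_i^s\,\one\{\hat f_i^s>B\}\,d\nu\le
33q\kappa B^{-1/(t+1)}+4q/A .
\]
\end{lemma}
\begin{proof}
The set $Z=\{\hat f_i^s>B\}$ is determined by $\hat{\mathcal F}_s$ and has
$\nu(Z)\le1/B$. Let $X$ be the number of hidden members of team $i$ whose
seeds lie in $Z$. By exchangeability, the left side is at most $(4q/A)\E X$.

Implement service by a fresh random priority order of all players in each
round. Fix these orders, the requests and all $J_j$. Take a set $S$ of
$\sigma$ hidden members of team $i$, so $\sigma\le M$, and fix all seeds
outside $S$.

The (arm, signal) histograms of $S$ now determine the public history and all
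records outside $S$, by induction on the round. Indeed, the past determines
the outsiders' arms. The histogram of $S$ then determines how many outsiders
are served at each arm, and the priority order determines which ones. Hence
$Z$ takes at most
\[
\binom{2M+\sigma}{\sigma}^t\le(3eM/\sigma)^{\sigma t}
\]
values. For each value, all seeds of $S$ lie in it with probability at most
$B^{-\sigma}$. A union bound over the values and over $S$ gives
\[
\Pp[X\ge\sigma]\le\bigl((3eM/\sigma)^{t+1}/B\bigr)^\sigma .
\]
This is at most $2^{-\sigma}$ when $\sigma\ge6eMB^{-1/(t+1)}$. Thus
$\E X\le6eMB^{-1/(t+1)}+1$, and $M\le\kappa A/2$ completes the proof. \qed
\end{proof}

\begin{lemma}\label{lem:pin}
Let $1\le s\le t$. Let $w$ be a random function with values in $[0,B]$,
determined by $\mathcal F_{s-1}$ and the $\hat f_j^s$ with $j\ne i$. Then
\[
\E\Bigl|\int w\,(\hat f_i^s-f_i^{s-1})\,d\nu\Bigr|\le BA^{-1/5}.
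\]
\end{lemma}
\begin{proof}
Let $R_1,\dots,R_n$ be the records of team $i$ through round $s-1$. Let
$\mathcal E$ consist of the data defining $\mathcal F_{s-1}$, except for $J_i$
and the revealed records of team $i$. The $R_k$ are exchangeable given
$\mathcal E$, so
\[
I(R_{j+1};R_{j+2}\mid\mathcal E,R_{\le j})
=H(R_{j+1}\mid\mathcal E,R_{\le j})-H(R_{j+2}\mid\mathcal E,R_{\le j+1}).
\]
The sum over $j$ telescopes and is at most $t\ln(2M)$. Averaging over $J_i$,
two hidden records have mutual information at most $2t\ln(2M)/n$ given
$\mathcal F_{s-1}$. By Pinsker's inequality, the expected total variation
distance of their conditional joint law from the product of its marginals is
at most $\sqrt{t\ln(2M)/n}$.

Let $\bar w$ be the average, over hidden members $k$ of team $i$, of
$w(\omega_k)$ times the indicator that $k$ conforms through round $s-1$.
Condition on $\mathcal F_{s-1}$ and $w$. Conditioning on $w$ does not change
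the law of team $i$, and seeds are independent given the records. So the
expected conditional variance of $\bar w$ is at most
\[
B^2\bigl(4q/A+\sqrt{t\ln(2M)/n}\bigr)\le B^2A^{-2/5}.
\]
Here we used $n\ge A/(2q)$, $2M\le\kappa A\le A^2$ and
$\log A\ge Q^8\ge4^8$. Finally, $\int wf_i^{s-1}d\nu$ and
$\int w\hat f_i^sd\nu$ are the conditional means of $\bar w$ before and after
the new histogram of team $i$ is revealed. Their difference has second moment
at most this expected variance. \qed
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
Put $q_s=g_{t-s}+1$, so that $q=q_0\ge\dots\ge q_t=g_0+1$. Let
\[
B_0=(\kappa/p)^{Q^3},\qquad B_s=B_{s-1}^{\,Q}.
\]
Since $\kappa/p\le\kappa^{\log(2/p)}$, the hypothesis on $x$ gives
$B_t^q\le\kappa^{x/64}$. Therefore
\begin{equation}\label{eq:small}
B_t^qA^{-1/5}\le1/B_0,\qquad B_t^q\,h/A\le1/B_0 .
\end{equation}
Define functions on the seed space by $V_0=1$ and
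\[
\hat V_s=V_{s-1}\prod_{i\le q_{s-1}}\one\{\hat f_i^s\le B_s\},\qquad
V_s=\hat V_s\prod_{q_s<i\le q_{s-1}}\hat f_i^s .
\]
Thus $V_s$ stores the last densities of the teams that have been given up.
The overlaps are
\[
\hat W_s=\int\hat V_s\prod_{i\le q_{s-1}}\hat f_i^s\,d\nu,\qquad
W_s=\int V_s\prod_{i\le q_s}f_i^s\,d\nu ,
\]
and $W_0=1$. Equation \eqref{eq:phi} below shows that $f_i^s\le\hat f_i^s$.
So, wherever $V_s>0$, we have $V_s\le B_s^{q-q_s}$ and $f_i^s\le B_s$ for all
$i\le q_s$.

\smallskip\noindent{\bf Step 1: announcing the counts.}
Pass from $W_{s-1}$ to $\hat W_s$ by replacing $f_i^{s-1}$ with
$\hat f_i^s\one\{\hat f_i^s\le B_s\}$ for $i=1,\dots,q_{s-1}$ in turn. The
$i$th replacement changes the integral by
\[
\int w(\hat f_i^s-f_i^{s-1})\,d\nu-\int w\hat f_i^s\one\{\hat f_i^s>B_s\}\,d\nu,
\]
where
\[
w=V_{s-1}\prod_{j<i}\hat f_j^s\one\{\hat f_j^s\le B_s\}
\prod_{i<j\le q_{s-1}}f_j^{s-1}\le B_s^{q-1}.
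\]
Lemma~\ref{lem:pin} bounds the first term. For the second, given
$\mathcal F_{s-1}$, the function $w$ is independent of $\hat f_i^s$, and its
pointwise mean is at most $B_{s-1}^{q-1}$. Apply Lemma~\ref{lem:tail}, noting
that $B_{s-1}^{q-1}B_s^{-1/(t+1)}=1/B_{s-1}$. With \eqref{eq:small} we obtain
\begin{equation}\label{eq:step1}
\E|\hat W_s-W_{s-1}|\le(33\kappa+5)q^2/B_0 .
\end{equation}

\noindent{\bf Step 2: service.}
Condition on $\hat{\mathcal F}_s$. Let $\Omega_m$ be the set of seeds with
which a player who has conformed so far pulls arm $m$ in round $s$. Let $y_m$
be the contribution of $\Omega_m$ to $\hat W_s$. Let $k_{i,m}$ be the number
of hidden members of team $i$ on arm $m$, and put
$k_m=\min_{i\le q_{s-1}}k_{i,m}$. By exchangeability,
$\int_{\Omega_m}\hat f_i^sd\nu\le4qk_{i,m}/A$. Hence
\begin{equation}\label{eq:y}
y_m\le4qB_s^{q-1}k_m/A,\qquad k_m\le\lfloor n_{s,m}/q_{s-1}\rfloor .
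\end{equation}
Let $\phi_{i,m}$ be the fraction of these $k_{i,m}$ players who receive the
majority signal, or $0$ if $k_{i,m}=0$. Service is uniform and independent of
the hidden data, so
\begin{equation}\label{eq:phi}
f_i^s=\phi_{i,m}\hat f_i^s\ \text{ on }\Omega_m,\qquad
W_s=\sum_my_m\Phi_m,\qquad \Phi_m=\prod_{i\le q_s}\phi_{i,m}.
\end{equation}
Only arms with $y_m>0$ matter, and they have $n_{s,m}\ge q_{s-1}$. Call such
an arm \emph{crowded} if $n_{s,m}\ge2q_s$. Uncrowded arms have $k_m=1$.
Condition also on the requests at crowded arms. The $\Phi_m$ are then
independent.

Suppose that the majority signal on arm $m$ goes to $v\ge q_s$ players. Since
$n_{s,m}\le2v$, any $q_s$ given players on the arm all receive it with
probability at least
\[
\prod_{j<q_s}\frac{v-j}{2v-j}\ge\binom{2q_s}{q_s}^{-1}\ge4^{-q}.
\]
On a crowded arm, $v\ge q_s$ always holds. On an uncrowded arm, $v<q_s$ means
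that fewer than $q_s$ players are served and fewer than $q_s$ are idle. This
forces
\[
q_{s-1}-q_s<D_{s,m}\le q_s-1 .
\]
By \eqref{eq:rare} with index $t-s$, this event has probability at most $1-p$,
except on fewer than $h$ arms. So $\Phi_m$ has conditional mean at least
$p4^{-q}$, except on fewer than $h$ uncrowded arms. By \eqref{eq:y} and
\eqref{eq:small}, the conditional mean of $W_s$ is at least
$p4^{-q}\hat W_s-4q/B_0$.

On a crowded arm, $k_{i,m}\phi_{i,m}$ is hypergeometric, so $\phi_{i,m}$ has
variance at most $1/k_{i,m}$. The product is $1$-Lipschitz in each factor on
$[0,1]$, so $\Phi_m$ has variance at most $q^2/k_m$. This bound is trivial on
uncrowded arms. By \eqref{eq:y} and $\hat W_s\le B_s^q$, the conditional
variance of $W_s$ is at most
\[
\sum\nolimits_{m:y_m>0}y_m^2q^2/k_m\le4q^3B_s^{2q}/A\le4q^3/B_0^2 .
\]
Together with \eqref{eq:step1}, this gives variables $\xi_s\ge0$ such that
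\[
W_s\ge p4^{-q}W_{s-1}-\xi_s,\qquad \E\xi_s\le40\kappa q^2/B_0 .
\]
Consequently $W_t\ge\theta-\sum_s\xi_s$, where $\theta=(p4^{-q})^t$.

\smallskip\noindent{\bf Step 3: the last round.}
If $\tau\le t$, then $\bm n_t=\bm n^*$. By \eqref{eq:y} in round $t$, we have
$\sum_mk_m\le N(g_0+1)<h$. Hence
\[
W_t\le\hat W_t\le4qB_t^qh/A\le4q/B_0\le\theta/2 .
\]
The last inequality, and the one that follows, use
$\theta B_0\ge\kappa\,2^{Q^3-1-2Q}$ and $Q\ge4$. By Markov's inequality,
\[
\Pp[\tau\le t]\le\Pp\Bigl[\sum\nolimits_s\xi_s\ge\theta/2\Bigr]
\le\frac{80t\kappa q^2}{\theta B_0}\le\frac12 .
\]
\qed

\subsection{Proof of Theorem \ref{thm:main}}
The upper bounds are Theorem~\ref{thm:upper}. We first show that, for a
saturated target and every $h$,
\begin{equation}\label{eq:sat}
x(h)\le(1+G_h(0))^2\qquad\text{or}\qquad G_h(s)\ge s+1\ \text{ for all }s .
\end{equation}
Let $g=G_h(0)$. If $c_h(g)\ge1$, the second alternative holds because $c_h$ is
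nondecreasing. Otherwise fewer than $h$ arms surely have $D_m\le g$. By
saturation, at most $h$ arms then have $0<n_m^*\le g$. Since $N(g+1)<h$, the
arms with larger targets hold fewer than $2(g+1)h$ players. Thus $K\le5gh$,
and $x(h)\le\log(5g)\le(1+g)^2$. This proves \eqref{eq:sat}.

Since $T^*\ge1$, we may assume that $\Gamma$ is large. By its minimality, some
$h$ satisfies
\[
x(h)>(1+G_h(\Gamma-1))^{\Gamma-1}.
\]
Take $1\le t<\Gamma$, $g_s=G_h(s)$ and $p=p_*$. Then $N(g_0+1)<h$. If an arm
satisfies \eqref{eq:rare}, both of its extreme values lie in
$(c_h(g_s),g_s]$, and so does its whole support. By the maximality of
$c_h(g_s)$, fewer than $h$ arms do so.

With $q=g_t+1\ge2$ we have $x(h)>q^{\Gamma-1}$. So Theorem~\ref{thm:lower}
gives $T^*\ge t/2$ whenever
\[
(q(t+1))^{t+7}\log(2/p_*)\le q^{\Gamma-1}.
\]
In general $q(t+1)\le q^{1+\log\Gamma}$, so some
$t=\Omega(\Gamma/\log\Gamma)$ qualifies. For a saturated target,
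\eqref{eq:sat} gives $q(t+1)\le q^2$, so some $t=\Omega(\Gamma)$ qualifies.
Deterministic instances are saturated and have $p_*=1$, so for them all
constants are absolute. \qed

\subsection{Proof of Corollary \ref{cor:equal}}
We always have $x(h)\le\log M$. By \eqref{eq:sat}, a saturated target has
$\Gamma\le t$ as soon as $t\ge2$ and $(t+2)^t\ge\log M$. Thus
$\Gamma=O(L/\log L)$.

If $D_m=n^*_m=d$, then $A=M$, $\kappa=2$ and $G_h(t)=d(t+1)$ for all $h$. So
$\Gamma$ is the least $t\ge1$ with $t\log(1+d(t+1))\ge\log\log M$, which is
$\Theta(1+L/\log(d+L))$. For random $D_m\le d$ we have
$d+t\le G_h(t)\le d(t+1)$, so $\Gamma=\Theta(L/\log L)$ for bounded $d$. Now
apply Theorem~\ref{thm:main}. \qed

\subsection{Proof of Corollary \ref{cor:ladder}}
We may assume that $M$ is large. For the ladder, $A=M/2$, $\kappa=4$ and
$G_h(0)=1$. Put $\ell=\lceil L\rceil$ and $t_0=\sqrt{Lr/\log r}\ge r$. If
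$h>M/(2\ell)$, then $x(h)\le\log\ell$, so the condition for $h$ in the
definition of $\Gamma$ holds for all $t\ge t_0$.

If $h\le M/(2\ell)$, every capacity occurs on at least $h$ arms. Then $G_h$
does not depend on $h$, and $G_h(i(r-1))=r^i$ for $0\le i\le\ell$. The binding
case is $h=1$, where $\log x(1)=L-O(1)$. For $r-1\le t\le\ell(r-1)$ we have
\[
t\log(1+G_1(t))=\Theta\bigl(t^2\log r/r\bigr)=\Theta\bigl(L(t/t_0)^2\bigr).
\]
For $t<r-1$ the left side is at most $t\log r\le(t/t_0)L$. Hence
$\Gamma=\Theta(t_0)$, and Theorem~\ref{thm:main} applies.

For the second statement, let $g=\max_mn^*_m$. Apply Theorem~\ref{thm:lower}
with $h=p=1$ and $g_s=2^sg$. The interval in \eqref{eq:rare} is empty,
whatever the request distributions are. Also $x(1)\ge\log_4(M/2)$ and
$\log Q=O(t)$ for bounded $g$. So the hypothesis on $x(1)$ holds for some
$t=\Omega(\sqrt L)$, and $T^*\ge t/2$. \qed

\end{document}
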